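\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\av}{\mathsf{M}}
\newcommand{\hU}{\hat{\mathbb{U}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\title{\LARGE\bf A Short Proof of a Corrected Mixed-Triggered Control Criterion for Singular Networked Cascade Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the linear matrix inequality (LMI) criterion of Murugesan and Liu for singular networked cascade control systems is re-examined. As printed, the criterion is false: an unstable, non-dissipative plant satisfies it. We remove the terms that come from a misapplied Wirtinger inequality, correct several misprints, and give a short proof that the corrected LMIs imply mean-square admissibility and strict dissipativity in expectation. The only integral inequality needed is that of Cauchy and Schwarz. Like the original argument, the proof assumes a sector bound on the saturation and independence of the Bernoulli variables from the current signals. The latter assumption, tacit in the original, cannot be dropped. A modified LMI is shown to suffice when these variables are independent only of the packets among which they select.
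\end{abstract}

\section{INTRODUCTION}

A cascade controller nests one feedback loop inside another. When the outer loop is closed over a network, the result is a networked cascade control system (NCCS). Du, Yue and Hu~\cite{Du} studied NCCSs whose inner plant is singular. Liu et al.~\cite{Liu} studied NCCSs with saturation, cyber attacks, and random switching between time- and event-triggered transmission.

Murugesan and Liu~\cite{ML} combined these features. Their main result, Theorem~3.1, asserts that certain LMIs yield an admissible and dissipative closed loop. The argument uses a Lyapunov--Krasovskii functional with ten integral terms, two Wirtinger-type inequalities, Jensen's inequality and the reciprocally convex lemma. Our statements about this work refer to the arXiv text; the later article~\cite{SL} has not been compared.

Several known ideas allow a shorter argument. Zhang et al.~\cite{Zhang} showed that, for a non-augmented functional, the Wirtinger and Jensen inequalities give equivalent criteria. The delay bound of Park, Ko and Jeong~\cite{Park} can be proved without reciprocal convexity, as in Feng, Nguang and Perruquetti~\cite[Appendix~B]{Feng}. Treating delays by integrated inequalities is the viewpoint of integral quadratic constraints~\cite{KR}. Regularity and the decay of the algebraic variables are treated in~\cite{Fridman,Xu,Cong}, whose pattern we follow.

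The theorem of~\cite{ML} cannot be proved as printed, because it is false. We prove a corrected version, for the same plants, controllers and decision variables. The contributions are as follows.
\begin{itemize}
\item[(i)] The corrected LMIs imply mean-square admissibility and dissipativity in expectation, under the sector and independence assumptions used in~\cite{ML}. We evaluate the main LMI at midpoints instead of integral means. This eliminates eight of its 22 signal blocks and all Wirtinger terms, and one two-line lemma then handles all four delays. The same quadratic form gives the decay of the algebraic variables, which~\cite{ML} does not prove.
\item[(ii)] Examples show that the deleted terms cannot be kept with any positive coefficient, and that the independence assumption cannot be omitted.
\item[(iii)] The proof extends to unknown faults and, with a modified LMI, to a weaker independence assumption suited to sample-and-hold implementations.
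\end{itemize}

\section{PRELIMINARIES AND PROBLEM FORMULATION}

We write $|v|_H^2=v^THv$. The letter $C$ without a subscript denotes constants independent of time and of the solution.

\subsection{Cascade Control System}

The two plants of~\cite{ML}, once connected, are
\begin{equation}\label{plant}
\begin{aligned}
\dot x_1=g_1&:=A_1x_1+B_1C_2x_2+B_1D_2w,\\
\tfrac{d}{dt}\cE x_2=g_2&:=A_2x_2+A_3x_2(t-\theta(t))\\
&\qquad+B_2(u-\psi)+B_3w,\\
y&:=C_1x_1+D_1w.
\end{aligned}
\end{equation}
The square matrix $\cE$ may be singular, $w\in\mathcal L_2[0,\infty)$, and $\psi$ is the part of the input $u$ lost to saturation. The delay $\theta$ is deterministic and locally absolutely continuous, with $0\le\theta\le\bar\theta$ and $\dot\theta\le\lambda$, where $0<\lambda<1$.

\subsection{Problem formulation}

The time-triggered channel, the event-triggered channel and the attack have measurable delays $\zeta,d,\tau$. We number the delays and their bounds as
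\begin{align*}
(r_1,\dots,r_4)&=(\zeta,d,\tau,\theta),\\
(h_1,\dots,h_4)&=(\zeta_2,d_2,\tau_2,\bar\theta),
\end{align*}
so that $0\le r_i(t)\le h_i\le h:=\max_jh_j$. Put $a_1=a_2=a_3=x_1$, $a_4=x_2$, and
\[
b_i(t)=a_i(t-r_i(t)),\qquad c_i(t)=a_i(t-h_i).
\]
With $e$ the triggering error and $f$ the attack signal, let
\[
\xi=\col(x_1,x_2,b_1,c_1,\dots,b_4,c_4,e,f,\psi,w).
\]
The input is $u=u_{\alpha(t)\beta(t)}(\xi)$, where
\begin{multline}\label{control}
u_{\alpha\beta}(\xi)=K_2x_2+\G K_1\big[\beta f\\
+(1-\beta)\big(\alpha b_1+(1-\alpha)(b_2+e)\big)\big].
\end{multline}
Here $\G$ is the diagonal fault matrix. The Bernoulli variables $\alpha(t),\beta(t)$ are independent of each other, with means $\bar\alpha,\bar\beta$ and variances $\sigma^2,\delta^2$. As in~\cite{ML}, the trigger, the attack and the saturation enter only through
\begin{equation}\label{sector}
|e|_W^2\le\mu|b_2|_W^2,\quad |f|\le|Fb_3|,\quad |\psi|^2\le\epsilon|u|^2,
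\end{equation}
with $0\le\mu<1$ and $0<\epsilon<1$. For a finite saturation level the last inequality fails at large inputs, so it is an assumption on the solutions considered.

A \emph{solution} is a measurable process with the following properties. The function $z=\col(x_1,\cE x_2)$ is locally absolutely continuous on $[-h,\infty)$, and \eqref{plant} holds almost everywhere. The relations \eqref{control}, \eqref{sector} and $g_2\in\im\cE$ hold at every $t\ge0$. The moment $\E|\xi(t)|^2$ is locally integrable, and locally bounded if $w=0$. The initial data $\phi$ are deterministic, with
\[
\|\phi\|^2:=\sup_{[-h,0)}(|x_1|^2+|x_2|^2)+\int_{-h}^0|\dot z|^2<\infty.
\]
As in~\cite{ML}, existence of solutions is not addressed.

\smallskip
\noindent\textbf{Assumption A.} For each $t\ge0$, the pair $(\alpha(t),\beta(t))$ is independent of $\xi(t)$.

\smallskip
This is the rule by which expectations are computed in~\cite[Appendix~B]{ML}, although it is not stated there. It is a strong idealization, since the state and $\psi$ generally respond to the current draw. The following weaker assumption holds when three packets are formed, a fresh draw selects one, and packets and draw are held until the next update.

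\smallskip
\noindent\textbf{Assumption B.} For each $t\ge0$, the pair $(\alpha(t),\beta(t))$ is independent of $(b_1,\,b_2+e,\,f)(t)$.

\begin{definition}
The closed loop is \emph{regular and impulse free} if $\det(s\cE-A_2-B_2K_2)$ is a nonzero polynomial of degree $\operatorname{rank}\cE$. It is \emph{mean-square asymptotically admissible} if, in addition, for every solution with $w=0$ the moment $\E(|x_1(t)|^2+|x_2(t)|^2)$ is at most $C\|\phi\|^2$ and tends to $0$.
\end{definition}

\begin{definition}
Let $\mathcal Q=\mathcal Q^T\le0$, $\mathcal R=\mathcal R^T$, $\gamma>0$, and
\[
J=y^T\mathcal Qy+2y^T\mathcal Sw+w^T(\mathcal R-\gamma I)w.
\]
The closed loop is \emph{strictly $(\mathcal Q,\mathcal S,\mathcal R)$-dissipative in expectation} if $\E\int_0^TJ\,dt\ge0$ for all $T>0$ whenever $\phi=0$.
\end{definition}

The expectation is absent from the definition in~\cite{ML}, but is taken in the proof there. Our one lemma is the bound of~\cite{Park}, proved as in~\cite{Feng}.

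\begin{lemma}\label{lem}
Let $\cM=\left[\begin{smallmatrix}R&U^T\\U&R\end{smallmatrix}\right]\ge0$ and $0\le r\le \ell$. If $v$ is absolutely continuous on $[t-\ell,t]$ with $\dot v\in\mathcal L_2$, then
\[
\left|\begin{bmatrix}v(t)-v(t-r)\\v(t-r)-v(t-\ell)\end{bmatrix}\right|_{\cM}^2\le \ell\int_{t-\ell}^t|\dot v|_R^2.
\]
\end{lemma}
\begin{proof}
Let $\chi=\col(\dot v,0)$ on $[t-r,t]$ and $\chi=\col(0,\dot v)$ on $[t-\ell,t-r)$. Then $|\chi|_{\cM}^2=|\dot v|_R^2$, and the claim is the Cauchy--Schwarz inequality $|\int\chi|_{\cM}^2\le\ell\int|\chi|_{\cM}^2$.
\end{proof}

\section{MAIN RESULTS}

We first treat a known fault matrix. The next statement is \cite[Theorem~3.1]{ML} with Assumption~A made explicit and with the corrections (C1)--(C5) of Appendix~\ref{appA}.

\begin{theorem}\label{main}
Let $\G$ be known, let Assumption~A hold, and fix $\epsilon_1,\dots,\epsilon_4,\epsilon_f>0$. Suppose that symmetric positive definite $X_1$, $X_2$, $\hat Q_1,\dots,\hat Q_4$, $\hat{\tilde Q}_4$, $\hat Z_1$, $\hat Z_2$, $\hat R_1,\hat R_2,\hat R_3$, $\hat W$ and matrices $Y_1,Y_2,\hU_{ij}$ satisfy, for $i=1,2,3$,
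\begin{gather}
X_2\cE^T=\cE X_2\ge0,\label{lmi1}\\
\hat\Omega(\G):=\begin{bmatrix}\check\Omega&\Gamma^T\\ \Gamma&-\Delta\end{bmatrix}<0,\label{lmi2}\\
\hat{\cM}_i:=\begin{bmatrix}
\hat R_i&0&\hU_{i1}^T&\hU_{i3}^T\\
\ast&3\hat R_i&\hU_{i2}^T&\hU_{i4}^T\\
\ast&\ast&\hat R_i&0\\
\ast&\ast&\ast&3\hat R_i\end{bmatrix}\ge0,\label{lmi3}
\end{gather}
with $\check\Omega,\Gamma,\Delta$ as in Appendix~\ref{appA}. Put $K_1=Y_1X_1^{-1}$, $K_2=Y_2X_2^{-1}$ and $W=X_1^{-1}\hat WX_1^{-1}$. Then the closed loop \eqref{plant}--\eqref{sector} is mean-square asymptotically admissible and strictly $(\mathcal Q,\mathcal S,\mathcal R)$-dissipative in expectation.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Next, suppose that $\G$ is known only to lie in a box of diagonal matrices with center $\G_0$.

\begin{theorem}\label{robust}
Let Assumption~A hold. If one choice of variables satisfies \eqref{lmi1}--\eqref{lmi3} at every vertex of the box, then the conclusions of Theorem~\ref{main} hold for every $\G$ in the box.
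\end{theorem}
\begin{proof}
The matrix $\hat\Omega(\G)$ is affine in $\G$, so \eqref{lmi2} holds throughout the box.
\end{proof}

This covers tests of the form used in \cite[Theorem~3.2]{ML}, applied to the corrected matrix. Such a test writes $\hat\Omega(\G)-\hat\Omega(\G_0)$ as $\sum_j\tilde B_j^T\Sigma_j\tilde Y_j$ plus its transpose, with $\|\Sigma_j\|\le1$, and requires
\[
\hat\Omega(\G_0)+\sum_j\big(\tilde\epsilon_j\tilde B_j^T\tilde B_j+\tilde\epsilon_j^{-1}\tilde Y_j^T\tilde Y_j\big)<0,\quad\tilde\epsilon_j>0.
\]
By Young's inequality this implies \eqref{lmi2} at every vertex.

\begin{theorem}\label{held}
Theorems~\ref{main} and~\ref{robust} remain true with Assumption~B in place of Assumption~A, provided that \eqref{lmi2} is replaced by the LMI of Appendix~\ref{appC}.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\section{NUMERICAL EXAMPLES}

These examples explain the changes to the statement and are not used in the proofs. Blocks are named as in Appendix~\ref{appA}.

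\textbf{Case 1: the printed criterion is false.} Let $u,w,y$ be scalar and take
\begin{gather*}
\cE=\diag(1,0),\quad A_1=-I,\quad A_2=\diag(k,-1),\\
D_1=1,\quad(\mathcal Q,\mathcal S,\mathcal R,\gamma)=(0,-1,2,\tfrac12),\\
\zeta_2=d_2=\tau_2=\tfrac12,\quad\bar\theta=1,\quad\bar\beta>0,
\end{gather*}
with $F$ and all other plant matrices zero. We allow any $\varpi>0$ in place of the constant $\pi^2$ in the LMI of~\cite{ML}, and put $\nu=\min(\frac12,\frac\varpi3)$. Choose
\begin{gather*}
X_1=X_2=\hat R_i=\hat Z_2=I,\quad \hat Z_1=\nu I,\\
\hat Q_i=\hat{\tilde Q}_4=\hat W=\rho I,\quad Y_1=Y_2=0,\quad\hU_{ij}=0.
\end{gather*}
Then \eqref{lmi1} and \eqref{lmi3} hold. With $\epsilon_1=\dots=\epsilon_4=1+\sqrt2$, the lower right block of the printed main LMI is $-I$.

At $k=\rho=0$ its Schur complement is the sum of three forms in disjoint variables. The first is the negative definite form
\[
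-\tfrac54|x_1|^2-\sum_{i=1}^3|\Pi_i|^2_{\diag(I,3I,I,3I)}-\bar\beta|f|^2-\psi^2-\tfrac12w^2.
\]
The second involves the first coordinates $a,b,c,m,m'$ of $x_2,b_4,c_4,m_4,m_4'$. With $s_1=\frac{a+b}2$ and $s_2=\frac{b+c}2$ it is
\begin{multline}\label{bad}
-(a-b)^2-(b-c)^2-\nu(m^2+m'^2)\\
-\varpi(s_1^2-s_1m+m^2)-\varpi(s_2^2-s_2m'+m'^2),
\end{multline}
which is also negative definite. The third, in the second coordinates, is $-a^2-\nu(m^2+m'^2)$.

The only variables missing are $e$ and the second coordinates of $b_4,c_4$. For $\rho>0$ these enter only through negative squares. Hence the printed LMI holds for small $\rho>0$, and then for small $k>0$. So does the LMI of \cite[Theorem~3.2]{ML}, for small $\tilde\epsilon_j$, since every $\tilde Y_j$ vanishes.

Yet $x_1=0$, $x_2=\col(\exp(kt),0)$ is an unbounded solution. Moreover $J=-w^2/2$, so dissipativity fails too. All signals are deterministic, so Assumption~A holds.

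The instability is not caused by a misprint. Take $\mathcal S=0$ and $\epsilon_i=\epsilon_f=1$, and apply (C2)--(C5). Also make the two further changes suggested by the derivation in~\cite{ML}: double the off-diagonal blocks in columns 17 and 18, and add $\bar\theta\hat Z_1$ to block $(14,14)$. The first and third forms stay negative definite. The maximum of the second over $m,m'$ is now at most $\nu a^2-D$, where
\[
D=(a-b)^2+(b-c)^2+\tfrac34\nu(s_1^2+s_2^2),
\]
because $\varpi\nu/(\varpi+\nu)\ge\frac34\nu$. Since $a=\frac34(a-b)+\frac14(b-c)+\frac12(s_1+s_2)$, Cauchy--Schwarz gives $\nu a^2\le(\frac58\nu+\frac23)D\le\frac{47}{48}D$. Thus an unstable plant is still accepted, for every $\varpi>0$.

Our LMI \eqref{lmi2} has $\varpi=0$. The same computation shows that it is feasible for the stable plant $k=-1$, with $\nu=1$, $\mathcal S=0$ and $\epsilon_i=\epsilon_f=1$. So is the LMI of Appendix~\ref{appC} with $\varrho=1$. Both remain feasible under small nonzero couplings.

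\textbf{Case 2: Assumption A cannot be omitted.} Take scalar states, small $k,q>0$, and
\begin{gather*}
\cE=0,\quad A_1=A_2=-1,\quad B_1=k/q,\quad B_2=k,\\
C_2=\G=\bar\alpha=\gamma=1,\quad\mathcal R=2,\quad\bar\beta=1-q,\\
\epsilon=q^2,\quad\bar\theta=\hat Z_1=q,\quad\zeta_2=d_2=\tau_2=\tfrac12,\\
X_1=Y_1=\hat R_i=\epsilon_f=q^{-2},\quad X_2=\hat Z_2=\epsilon_i=1,\\
\hat Q_1=\hat Q_2=\hat Q_3=\hat W=\rho q^{-2},\quad\hat Q_4=\hat{\tilde Q}_4=\rho,
\end{gather*}
with all other matrices zero. Scale the first 13 blocks and $e$ by $q$, and $f$ by $q^2$. The Schur complement of \eqref{lmi2} then differs by $O(k+q)$ from a form independent of $k$ and $q$. At $\rho=0$ that form is
\begin{multline*}
-\tfrac54x_1^2-\sum_{i=1}^3|\Pi_i|^2_{\diag(1,3,1,3)}-2x_2^2\\
-m_4^2-m_4'^2-f^2-\psi^2-w^2.
\end{multline*}
As in Case~1, it becomes negative definite for a small $\rho>0$. So \eqref{lmi1}--\eqref{lmi3} hold for all small $k,q$.

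Let $e=f=\psi=0$, so that the actuator does not saturate. Sample with period $\frac12$, and hold an independent draw $\beta_j$ over the $j$th period. There $x_2=k(1-\beta_j)x_1(j/2)$, so each period multiplies $\E x_1^2$ by at least $(1-\exp(-\frac12))^2k^4/q$. This exceeds $1$ for fixed $k$ and small $q$. Assumption~B holds here, so Theorem~\ref{held} does need a modified LMI.

\section{CONCLUSIONS}

The criterion of~\cite{ML} fails as printed. Once corrected, and under \eqref{sector} and Assumption~A, it follows from one quadratic inequality. Integrating that inequality gives dissipativity and the decay of the differential variables. Setting some of its arguments to zero gives the decay of the algebraic variables, regularity and absence of impulses.

\section{APPENDIX}

\subsection{Parameters in Theorem~\ref{main}}\label{appA}

We define the matrices by their action on a free vector $\eta$ with 22 blocks, ordered as in~\cite{ML}:
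\begin{multline*}
\eta=\col\big(x_1,\ (b_i,c_i,m_i,m_i')_{i=1}^3,\\
x_2,\ b_4,c_4,m_4,m_4',\ e,f,\psi,w\big).
\end{multline*}
The blocks $m_i,m_i'$ have the size of $b_i$; in~\cite{ML} they hold integrals of the state. With $a_i$ as before, put
\begin{align*}
\Pi_i&=\col(a_i-b_i,\ a_i+b_i-2m_i,\\
&\qquad\quad b_i-c_i,\ b_i+c_i-2m_i'),\\
\hat g_1&=A_1X_1x_1+B_1C_2X_2x_2+B_1D_2w,\\
\hat g_2&=A_2X_2x_2+A_3X_2b_4+B_2(\hat u-\psi)+B_3w,\\
\hat y&=C_1X_1x_1+D_1w,
\end{align*}
where $\hat u$ is \eqref{control} with $Y_1,Y_2$ in place of $K_1,K_2$.

Let $\av$ denote the average over $(\alpha,\beta)$ with all other arguments fixed. Both $\hat u$ and $\hat g_2$ have the form
\[
v=v_0+(\alpha-\bar\alpha)v_1+(\beta-\bar\beta)v_2+(\alpha-\bar\alpha)(\beta-\bar\beta)v_3.
\]
For such $v$ put $[v]=\col(v_0,\sigma v_1,\delta v_2,\sigma\delta v_3)$. The four scalar factors are orthogonal, so
\begin{equation}\label{orth}
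\av v=v_0,\qquad\av|v|_H^2=|[v]|^2_{I_4\otimes H}.
\end{equation}
The symmetric matrix $\check\Omega$ and the matrices $\Gamma,\Delta$ are given by
\begin{align*}
\eta^T\check\Omega\eta={}&2x_1^T\hat g_1+2x_2^T\av\hat g_2
+\sum_{i=1}^4\big(|a_i|^2_{\hat Q_i}-|c_i|^2_{\hat Q_i}\big)\\
&+|x_2|^2_{\hat{\tilde Q}_4}-(1-\lambda)|b_4|^2_{\hat{\tilde Q}_4}-\sum_{i=1}^3|\Pi_i|^2_{\hat{\cM}_i}\\
&-|\cE^T(x_2-b_4)|^2_{\hat Z_2}-|\cE^T(b_4-c_4)|^2_{\hat Z_2}\\
&-\bar\theta^{-1}\big(|m_4|^2_{\hat Z_1}+|m_4'|^2_{\hat Z_1}\big)+\mu|b_2|^2_{\hat W}-|e|^2_{\hat W}\\
&+\bar\beta f^T(\epsilon_f^2I-2\epsilon_fX_1)f-|\psi|^2\\
&-2\hat y^T\mathcal Sw-w^T(\mathcal R-\gamma I)w,\\
\Gamma\eta={}&\col\big(h_1\hat g_1,\ h_2\hat g_1,\ h_3\hat g_1,\ h_4[\hat g_2],\\
&\qquad\sqrt\epsilon\,[\hat u],\ \bar\beta^{1/2}FX_1b_3,\ (-\mathcal Q)^{1/2}\hat y\big),\\
\Delta={}&\diag(\kappa_1,\kappa_2,\kappa_3,I_4\otimes\kappa_4,I),
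\end{align*}
where $\kappa_i=2\epsilon_iX_1-\epsilon_i^2\hat R_i$ for $i\le3$ and $\kappa_4=2\epsilon_4X_2-\epsilon_4^2\hat Z_2$.

To compare with \cite[Appendix~A]{ML}, symmetrize its diagonal blocks and read its undefined symbols as $\theta_2=\bar\theta$, $\bar\alpha_1=1-\bar\alpha$, $\bar\beta_1=1-\bar\beta$. Apart from the immaterial sign of the row $\hat\Omega_5$, the changes are these.
\begin{itemize}
\item[(C1)] Every $\pi^2$ is replaced by $0$.
\item[(C2)] The blocks $-\tilde\kappa_i$ become $\tilde\kappa_i=-\kappa_i$, with $\epsilon_4$ for $\epsilon_1$ in $\tilde\kappa_4$.
\item[(C3)] The congruence by $X_1,X_2$ is completed. Thus $\cE^T\hat Z_2\cE$ becomes $\cE\hat Z_2\cE^T$, and $K_2$ in $\hat\Omega_6$ becomes $Y_2$. Block $(20,20)$ becomes $\bar\beta(\epsilon_f^2I-2\epsilon_fX_1)$, the usual linear upper bound for $-\bar\beta X_1^2$. (The scalar $\epsilon_f$ is listed but unused in~\cite{ML}.)
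\item[(C4)] The missing term $-\mathcal S^TD_1$ is added to block $(22,22)$, and $\sqrt{\mathcal Q}$ becomes $\sqrt{-\mathcal Q}$.
\item[(C5)] The transposes in blocks $(2,4)$, $(3,4)$, $(6,8)$, $(7,8)$, $(10,12)$, $(11,12)$ are removed, and $\hat\Omega_3=\sigma B_2\hat\Omega_7$, $\hat\Omega_4=\delta B_2\hat\Omega_8$.
\end{itemize}
Items (C2)--(C5) make the matrix agree with the derivation in~\cite{ML}. Item (C1) repairs that derivation. There a Wirtinger inequality is applied on two subintervals of $[t-\bar\theta,t]$, with the integrals divided by $\bar\theta$ instead of by the lengths of the subintervals. The resulting bound fails for constant $x_2\notin\ker\cE$.

\subsection{Proof of Theorem~\ref{main}}\label{appB}

Put $P_j=X_j^{-1}$. By \eqref{lmi1}, $P_2\cE=\cE^TP_2\ge0$. Remove hats by congruence: for $i\le3$,
\[
Q_i=P_1\hat Q_iP_1,\quad R_i=P_1\hat R_iP_1,\quad U_i=P_1\hU_{i1}P_1,
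\]
and $Q_4=P_2\hat Q_4P_2$, $\tilde Q_4=P_2\hat{\tilde Q}_4P_2$, $R_4=P_2\hat Z_2P_2$, $U_4=0$. Each $\cM_i=\left[\begin{smallmatrix}R_i&U_i^T\\U_i&R_i\end{smallmatrix}\right]$ is positive semidefinite; for $i\le3$ it is congruent to a principal submatrix of \eqref{lmi3}.

Let $(E_i,g_{(i)})$ be $(I,g_1)$ for $i\le3$ and $(\cE,g_2)$ for $i=4$. Regard $g_1,g_2,y$ as linear functions of $(\xi,u)$, and define
\[
\Phi(\xi,u)=2x_1^TP_1g_1+2x_2^TP_2g_2+\sum_{i=0}^4L_i+N-J,
\]
where, for $1\le i\le4$,
\begin{align*}
L_0&=|x_2|^2_{\tilde Q_4}-(1-\lambda)|b_4|^2_{\tilde Q_4},\\
L_i&=|a_i|^2_{Q_i}-|c_i|^2_{Q_i}+h_i^2|g_{(i)}|^2_{R_i}
-\left|\begin{bmatrix}E_i(a_i-b_i)\\E_i(b_i-c_i)\end{bmatrix}\right|^2_{\cM_i},\\
N&=\mu|b_2|_W^2-|e|_W^2+\bar\beta(|Fb_3|^2-|f|^2)+\epsilon|u|^2-|\psi|^2.
\end{align*}
Along solutions, $N\ge0$ by \eqref{sector}.

\emph{Step 1: evaluation at midpoints.} By \eqref{lmi2}, $\Delta>0$ and $\check\Omega+\Gamma^T\Delta^{-1}\Gamma<0$. Given any vector $\xi$, adjoin the blocks
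\[
m_i=\tfrac{a_i+b_i}2,\quad m_i'=\tfrac{b_i+c_i}2\quad(i\le3),\qquad m_4=m_4'=0.
\]
Form $\eta$ by multiplying the first 13 blocks and $e,f$ by $P_1$, and $x_2,b_4,c_4$ by $P_2$. Then $\hat u,\hat g_1,\hat g_2,\hat y$ become $u_{\alpha\beta}(\xi),g_1,g_2,y$, and the second and fourth blocks of $\Pi_1,\Pi_2,\Pi_3$ vanish.

Completing a square gives $2tX-t^2H\le XH^{-1}X$ for real $t$, symmetric $X$ and $H>0$. Hence $\kappa_i^{-1}\ge R_i$ and $\epsilon_f^2I-2\epsilon_fX_1\ge-X_1^2$. Comparing terms, with \eqref{orth} and $\cE^TP_2=P_2\cE$, we obtain
\begin{equation}\label{key}
\av\Phi(\xi,u_{\alpha\beta}(\xi))\le\eta^T(\check\Omega+\Gamma^T\Delta^{-1}\Gamma)\eta\le-\omega|\xi|^2
\end{equation}
for some $\omega>0$ and all $\xi$.

Let $\xi'$ be $\xi$ with $c_4$ replaced by $0$. This does not change $u,g_1,g_2$ or $N$. By \eqref{key} and Assumption~A, every solution satisfies, at every $t\ge0$,
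\begin{equation}\label{mean}
\E\Phi(\xi,u)\le-\omega\E|\xi|^2,\qquad\E\Phi(\xi',u)\le-\omega\E|\xi'|^2.
\end{equation}

\emph{Step 2: dissipativity.} The first two terms of $\Phi$ are the derivative of $V=x_1^TP_1x_1+x_2^TP_2\cE x_2\ge0$. Indeed, since $P_2\cE$ is symmetric, $x_2$ may be replaced in $V$ by the absolutely continuous function $\cE^+\cE x_2$, where $\cE^+$ is the pseudoinverse. This also gives $V(0)\le C\|\phi\|^2$.

Along every path, $\int_0^TL_i\,dt\ge-C\|\phi\|^2$. For $i=0$, substitute $t'=t-\theta(t)$ and use $1-\lambda\le1-\dot\theta$. For $i\ge1$ the $Q_i$ terms telescope. By Lemma~\ref{lem} with $v=E_ia_i$, the integral of the last square in $L_i$ is at most
\[
h_i\int_0^T\!\!\int_{t-h_i}^t|\dot v(t')|^2_{R_i}\,dt'\,dt\le h_i^2\int_{-h_i}^T|\dot v|^2_{R_i},
\]
and $\dot v=g_{(i)}$ for almost all $t>0$. Integrating \eqref{mean} therefore gives
\begin{equation}\label{energy}
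\omega\,\E\int_0^T|\xi|^2dt\le C\|\phi\|^2+\E\int_0^TJ\,dt.
\end{equation}
Taking $\phi=0$ proves dissipativity.

\emph{Step 3: stability.} Let $w=0$, so that $J\le0$. Since $|z|+|\dot z|\le C|\xi|$, \eqref{energy} gives $\E\int_0^\infty(|z|^2+|\dot z|^2)\le C\|\phi\|^2$. Almost surely, then, $|z(t)|^2\le\int_t^\infty(|z|^2+|\dot z|^2)$ for all $t\ge0$. So $z^*(t)=\sup_{t'\ge t-h}|z(t')|$ satisfies
\begin{equation}\label{slow}
\E z^*(t)^2\le C\|\phi\|^2,\qquad\E z^*(t)^2\to0.
\end{equation}

It remains to control all of $x_2$. Since $g_2\in\im\cE$, we have $x_2^TP_2g_2=(\cE x_2)^TP_2\cE^+g_2$. At $\xi'$, the negative terms of $L_1,\dots,L_4$ involve only values of $z$ on $[t-h,t]$. Hence $\Phi(\xi',u)\ge L_0-Cz^*|\xi'|$, and \eqref{mean} yields
\[
\E L_0\le\E\big(Cz^*|\xi'|-\omega|\xi'|^2\big)\le\frac{C^2}{4\omega}\E z^*(t)^2.
\]
Thus $p(t)=\E|x_2(t)|^2_{\tilde Q_4}$ satisfies
\[
p(t)\le(1-\lambda)p(t-\theta(t))+C\,\E z^*(t)^2.
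\]
Taking suprema over $[0,T]$ and using \eqref{slow} gives $p\le C\|\phi\|^2$, because $\lambda>0$. Taking upper limits then gives $\limsup p\le(1-\lambda)\limsup p$, so $p(t)\to0$.

\emph{Step 4: regularity and absence of impulses.} Put $A=A_2+B_2K_2$ and let $0\ne v\in\ker\cE$. In \eqref{key} take $x_2=v$ and all other blocks zero. Every $L_i$ and $N$ is then nonnegative and $J=0$, so $v^TP_2Av<0$. Since $v^TP_2\cE=0$, it follows that $Av\notin\im\cE$.

Choose bases of the domain and the target in which $\cE=\diag(I_r,0)$. We have shown that the lower right block of $A$ is invertible. Up to sign, its determinant is the coefficient of $s^r$ in $\det(s\cE-A)$, a polynomial of degree at most $r$. (If $\cE$ is invertible, the block is empty and the coefficient is $1$.) Hence the closed loop is regular and impulse free. \hfill$\blacksquare$

\subsection{Parameters and proof of Theorem~\ref{held}}\label{appC}

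Fix $\varrho>0$ and adjoin to $\eta$ a block $\tilde u$ of the size of $u$. Modify Appendix~\ref{appA} as follows. Replace $\hat u$ everywhere, including in $\hat g_2$, by $\av\hat u+\tilde u$. Subtract $\varrho|\tilde u|^2$ from $\eta^T\check\Omega\eta$. Append to $\Gamma\eta$ the last three blocks of the original $\sqrt\varrho\,[\hat u]$, and enlarge the identity block of $\Delta$ to match. Then \eqref{lmi2} is again an LMI in the same variables, and its matrix is affine in $\G$.

Write $\bar u=\av u_{\alpha\beta}(\xi)$. The substitution of Step~1, with $\tilde u=u-\bar u$, now gives
\[
\Phi(\xi,u)+\varrho\big(\av|u_{\alpha\beta}(\xi)-\bar u|^2-|u-\bar u|^2\big)\le-\omega|\xi|^2
\]
for all $\xi$ and $u$. The difference $u_{\alpha\beta}(\xi)-\bar u$ depends on $\xi$ only through $(b_1,b_2+e,f)$. Under Assumption~B the term multiplied by $\varrho$ therefore has zero expectation along a solution. So \eqref{mean} holds, and Steps~2 and~3 apply. Step~4 applies with $u=K_2v$, for which that term vanishes. The proof of Theorem~\ref{robust} is unchanged. \hfill$\blacksquare$

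\end{document}
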